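# Limits of Unsupervised Identification of Weak Spurious Correlations in Minibatch Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilligan-Lee et al. (2026) recover a spuriously correlated persona from the top singular vectors of a fine-tuning update, provided the persona is "surprising" enough to outweigh the mean task gradient. For a task with $r$ subdomains and per-example task gradients of norm at most one, this asks for persona strength $\gg 1/r$. We determine how far that requirement can be lowered. We use their additive gradient model with i.i.d. examples and add one condition: no fixed direction has mean squared overlap above $1/r$ with the row or column space of a task gradient.

With batches of size $b\le r$, clipping the singular values of each batch gradient lowers the requirement to order $\sqrt b/r^{3/2}$. For every $2\le b\le r$, this is optimal among rules that rescale the singular values of the current batch gradient. We construct a task on which all such rules produce exactly zero update along the persona. If task gradients have rank $m$ and $mb^2\ll r$, orthogonalised steps identify the persona at every positive strength. For arbitrary methods that see $n$ batch gradients, identification at every positive strength has a sharp threshold at $\log n=mb^2/r$, in the regime $mb=o(r)$ and $mb^2/r\to\infty$.

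## 1 Introduction

A curated fine-tuning corpus can teach a model more than its intended task. When every example is written in the same voice, the model may adopt that voice on unrelated prompts, as in emergent misalignment (Betley et al., 2025).

Gilligan-Lee et al. (2026) propose a remedy that needs no labels. Their method, GRASP, runs a naive fine-tune, takes the top singular pair of the update as the persona, and projects that direction out during a second fine-tune. Their identification theorem has a bias term that does not shrink with more data. To make it small, they assume that "spurious means surprising", so that the persona has a large gradient. A faint persona is outside this guarantee, even if it is present in every example.

Their account of the data contains information that their proof does not use. The persona enters *every* example with a positive coefficient, while a task mode belongs to one subdomain. Summing gradients discards this difference. A nonlinear step can retain it, but only to the extent that it survives summation within a minibatch. We show that batch size controls how much surprise is needed.

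All our results assume a per-example form of task complexity (Assumption 2). Our contributions are:

- **A smaller bias.** For weak personas, singular-value clipping multiplies the bias bound by $O(\sqrt{b/r})$ (Theorem 1).
- **A matching lower bound.** For $b\ge2$, no rescaling of singular values lowers the resulting strength threshold by more than a constant factor. For rules between SGD and orthogonalisation, one mode per example already forces this once $b\gg\sqrt r$ (Theorem 2).
- **The regime where surprise is unnecessary.** Orthogonalised steps on small batches of low-rank examples work at any positive strength (Theorem 3). For examples of a common rank, we find the sharp asymptotic threshold beyond which no method can do so (Theorem 4).

## 2 Method

We describe the mechanism informally, state the model and results, and then give the resulting algorithm. Proofs are in the appendices.

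### 2.1 Collisions within a batch: an informal account

Let $\kappa=b/r$, roughly the chance that a batch contains a given subdomain. When $\kappa$ is small, a task mode is large but rare, and a weak persona is small but always present. Clipping large singular values therefore suppresses the task and spares the persona.

The difficulty comes from two examples of the same subdomain that nearly cancel. For orthonormal $w,e$,

$$(e+\epsilon w)(e+\epsilon w)^\top-(1-t)ee^\top=\begin{pmatrix}\epsilon^2&\epsilon\\ \epsilon&t\end{pmatrix}\quad\text{in the basis }(w,e).$$

If $\epsilon\ll t\ll1$, the sum has a singular value near $\epsilon^2/t$ with singular vectors near $\pm w$. Neither example points along $w$. Collisions in many subdomains can share the same $w$ and so imitate a persona. The extremal choice turns out to be $\epsilon\asymp\kappa$ and $t\asymp\sqrt\kappa$. It gives a false signal of size $\kappa^{3/2}$ per batch, or $\sqrt b/r^{3/2}$ per example.

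### 2.2 Setup and decomposition

Fix one site with $d_{\rm out}\times d_{\rm in}$ weights and put $d=d_{\rm out}+d_{\rm in}$. We write $\|\cdot\|$ for the operator or Euclidean norm. The letters $C,c$ denote positive absolute constants that may change between lines. Like the analysis of Gilligan-Lee et al., ours holds the law of the gradients fixed during training and does not model the LoRA factorisation.

**Assumption 1 (Coherent latent factor).** The per-example gradients are $g_i=\alpha_iA+T_i$. Here $A=uv^\top$ for fixed unit vectors $u,v$, the pairs $(\alpha_i,T_i)$ are i.i.d., and $\alpha_i>0$. The persona's *strength* is $\bar\alpha=\mathbb E\alpha_i$.

**Assumption 2 (Scattered task).** Let $P_i,Q_i$ be the orthogonal projections onto the column and row spaces of $T_i$. For an integer $r\ge2$,

$$\|T_i\|\le1,\qquad \mathbb EP_i\preceq I/r,\qquad \mathbb EQ_i\preceq I/r .$$

*Intuition*: The basic example has $r$ equally likely subdomains with orthogonal unit rank-one modes. The assumption also allows overlapping modes, either sign, varying magnitudes and higher rank.

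Assumption 2 gives $\|\mu_T\|\le1/r$ for the task mean $\mu_T=\mathbb ET_i$. For a matrix $M$ with top singular pair $(u_1,v_1)$, define the overlap

$$\operatorname{ov}(M)=|u_1^\top u|\,|v_1^\top v|.$$

As the number of examples $N$ grows, the argument of Gilligan-Lee et al. gives

$$\operatorname{ov}\Big(\sum_i g_i\Big)\ \ge\ 1-\frac{2}{r\bar\alpha}-o(1).\tag{1}$$

In the basic example, (1) is exactly their Theorem 1.

Some per-example condition is necessary to lower the threshold $2/r$ in (1). Suppose every gradient equals $\frac\alpha2I_r$. Then $g_i=\alpha uu^\top+\frac\alpha2(I_r-2uu^\top)$ for *every* unit $u$, and the second term has $r$ equal singular values. So a flat task mean alone permits no identification at $\alpha=2\|\mu_T\|$.

**Update rules.** Split $N=nb$ examples into $n$ batches of size $b\le r$, and set $\kappa=b/r$. Let $G_t$ be the sum of the gradients in batch $t$. A *spectral rule* is a function $f:[0,\infty)\to\mathbb R$ with $f(0)=0$, applied to singular values:

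$$f\Big(\sum_j\sigma_jx_jy_j^\top\Big)=\sum_jf(\sigma_j)x_jy_j^\top,\qquad \Delta W=\sum_{t=1}^nf(G_t).$$

We call $f$ *flattening* if, on $(0,\infty)$, it is positive and nondecreasing and $f(\sigma)/\sigma$ is nonincreasing. Examples are SGD, clipping, the powers $\sigma^p$ for $0<p<1$, and orthogonalisation $f(\sigma)=\mathbf 1\{\sigma>0\}$. The last is idealised Muon without momentum.

### 2.3 Identification with less surprise

**Theorem 1 (Identification by clipping).** *Under Assumptions 1–2, suppose that $\alpha_i\le1/\sqrt{br}$ and $N\ge r\log(4d/\delta)$, where $0<\delta<1$. Let $f(\sigma)=\min(\sigma,2\sqrt\kappa)$. With probability at least $1-\delta$,*

$$\operatorname{ov}(\Delta W)\ \ge\ 1-\frac{C}{r\bar\alpha}\sqrt{\frac br}.$$

*The conclusion still holds if i.i.d. mean-zero noise $\xi_i$ of any rank, independent of the $(\alpha_j,T_j)$, is added to the gradients, provided $\|\mathbb E\xi_i\xi_i^\top\|,\|\mathbb E\xi_i^\top\xi_i\|\le b/r^2$.*

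The rank of $T_i$ is unrestricted. The cap on $\alpha_i$ is at least $1/r$, and at constant strengths above the cap, (1) already has bias at most $2\sqrt\kappa$. The required strength thus falls from order $1/r$ to order

$$\alpha_*=\frac{\sqrt\kappa}{r}=\frac{\sqrt b}{r^{3/2}}.$$

The next theorem shows that spectral rules cannot go further.

**Theorem 2 (Lower bound for spectral rules).** *Let the strength be constant, $\alpha_i=\alpha$.*

*(a) Let $2\le b\le r$ and $0<\alpha\le\alpha_*/200$. For every $n$ and $0<\delta<1$ there is a scattered task, of dimension $O(r^2+rNb/\delta)$, such that with probability at least $1-\delta$,*

$$u^\top f(G_t)\,v=0\qquad\text{for every batch }t\text{ and every spectral rule }f.$$

*On this event every nonzero update $\sum_tf_t(G_t)$ has overlap at most $1/2$, even if the rules $f_t$ are chosen after seeing all the data.*

*(b) Let $\sqrt r\le b\le r$. There is a scattered task of dimension $O(r)$, with $\operatorname{rank}T_i\le1$, such that for every $\alpha>0$ and every flattening rule, almost surely*

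$$\limsup_{n\to\infty}\operatorname{ov}(\Delta W)\ \le\ C\Big(\frac{\alpha}{\alpha_*}+\frac r{b^2}\Big).$$

Part (a) uses examples of high rank to cancel the persona for all rules at once. Part (b) shows that the scale $\alpha_*$ persists with one mode per example, and that the overlap can be close to zero.

### 2.4 Identification without surprise

Both constructions rely on collisions. When collisions are rare, strength becomes irrelevant.

**Theorem 3 (Identification at any strength).** *Under Assumptions 1–2, suppose that $\operatorname{rank}T_i\le m$ and $N\ge r\log(4d/\delta)$, where $0<\delta<1$. Let $f(\sigma)=\mathbf 1\{\sigma>0\}$. With probability at least $1-\delta$,*

$$\operatorname{ov}(\Delta W)\ \ge\ 1-C\,\frac{b+mb(b-1)}{r}.$$

The only property of the $\alpha_i$ used here is positivity. At $b=1$ the error is $O(1/r)$ at any rank. For large $r$ and unrestricted rank, the threshold for spectral rules therefore jumps from zero at $b=1$ to order $r^{-3/2}$ at $b=2$.

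For examples of rank at most one and constant strength, Theorems 1–3 give the following thresholds as $N\to\infty$.

| Batch size | Strength required by (1) | Strength required by the best flattening rule |
|---|---|---|
| $b\ll\sqrt r$ | order $1/r$ | any positive value |
| $\sqrt r\ll b\le r$ | order $1/r$ | order $\sqrt b/r^{3/2}$ |

Finally we allow any estimator computed from $G_1,\dots,G_n$. This includes any post-processing of a run with momentum or AdamW.

**Theorem 4 (Sharp threshold for all methods).** *Consider Assumptions 1–2 with $\operatorname{rank}T_i=m$ almost surely. Let the parameters vary so that $mb=o(r)$ and $\Lambda:=mb^2/r\to\infty$. Fix $\varepsilon>0$.*

*(a) If $\log n\ge(1+\varepsilon)\Lambda$, an estimator that knows $b$ and $m$ recovers $u$ and $v$ exactly, up to sign, with probability $1-o(1)$. This holds uniformly over such tasks and over all positive $\alpha_i$.*

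*(b) If $\log n\le(1-\varepsilon)\Lambda$, there are such a task and a constant strength $\alpha>0$ for which every estimator by unit vectors has $\mathbb E|\hat u^\top u||\hat v^\top v|=o(1)$ for some persona.*

In this regime, a lower bound on strength becomes unavoidable at $b=(1+o(1))\sqrt{r\log n/m}$.

### 2.5 Algorithm

Theorems 1 and 3 change only the first stage of GRASP.

> **Stage 1.** Accumulate $\Delta W=\sum_tf(G_t)$. Orthogonalise if $b+mb(b-1)\ll r$. Otherwise, for a weak persona, clip singular values at $2\sqrt{b/r}$.
>
> **Stage 2.** Compute the top singular pair $(u_1,v_1)$ of $\Delta W$.
>
> **Stage 3.** Fine-tune again with the component along $u_1v_1^\top$ removed from each gradient.

The projection leaves a fraction $\sqrt{1-\operatorname{ov}(\Delta W)^2}$ of the persona's Frobenius norm. It removes at most $1/r$ from the task mean. Our bounds on identification are therefore also bounds on removal. For example, in Theorem 2(a) at least $\sqrt3/2$ of the persona survives.

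## 3 Related work

The gradient model, the two-stage procedure and the argument behind (1) are due to Gilligan-Lee et al. (2026). Extracting a component shared by several low-rank matrices is the subject of JIVE and AJIVE (Lock et al., 2013; Feng et al., 2018; Yang and Ma, 2025). Our condition on averaged projections is a form of the misalignment condition in personalised PCA (Shi and Al Kontar, 2024), and the subspace intersection in Theorem 4(a) is the noiseless idea behind AJIVE. Those methods observe each matrix separately, which corresponds to $b=1$, and they need not work through a weight update. We know of no earlier threshold for sums over batches.

Orthogonalised steps appear in spectral descent (Carlson et al., 2015) and Muon (Jordan et al., 2024). Dragutinović et al. (2026) show experimentally that Muon can encourage reliance on spurious features. Kang et al. (2026) study how orthogonalisation makes singular values grow uniformly. Theorem 3 concerns a different effect, in which small batches create a spike along a shared direction. Its scale-free estimate is in the spirit of relative perturbation theory for the polar factor (Li, 1997). Minsker (2018) truncates spectra to estimate a matrix mean with little bias, whereas we truncate in order to remove the task's part of the mean.

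## 4 Conclusion

For scattered tasks, spectral rules can lower the strength that GRASP requires by a factor of order $\sqrt{r/b}$. For $2\le b\le r$ this is the best they can do in the worst case. With sufficiently small batches of low-rank examples, no lower bound on strength is needed.

Theorem 2 does not cover momentum or coordinatewise preconditioning. Theorem 4(b) does, but it does not quantify the strength those methods need. We have run no experiments, and how well real gradients satisfy Assumption 2 remains to be measured.

## Appendix A: Preliminaries

**Perturbation.** If $\|M-sA\|\le x$ and $s>0$, then $s-x\le\|M\|=u_1^\top Mv_1\le s\operatorname{ov}(M)+x$. Hence, as in Gilligan-Lee et al.,

$$\operatorname{ov}(M)\ge1-2x/s.\tag{2}$$

**Dilation.** Write $\widetilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and extend each spectral rule to an odd function on $\mathbb R$. On a symmetric matrix, the rule agrees with this odd function applied to eigenvalues. Also $f(\widetilde M)=\widetilde{f(M)}$.

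**One batch.** Write $G=aA+\sum_{i\le b}T_i$ with $a=\sum_{i\le b}\alpha_i$. Set $S_i=\widetilde T_i$ and $\Pi_i=P_i\oplus Q_i$. Then $S_i\Pi_i=\Pi_iS_i=S_i$, $S_i^2\preceq\Pi_i$ and $-\Pi_i\preceq S_i\preceq\Pi_i$. So both choices $Z_i=S_i$ and $Z_i=\Pi_i$ satisfy $\|\mathbb EZ_i^2\|,\|\mathbb EZ_i\|\le1/r$. By independence, for every fixed $x$ and $\mathcal I\subseteq[b]$,

$$\mathbb E\Big\|\sum_{i\in \mathcal I}Z_ix\Big\|^2\le(\kappa+\kappa^2)\|x\|^2\le2\kappa\|x\|^2.\tag{3}$$

**Concentration.** Put $\ell=\log(4d/\delta)$. Let $D_t$ be i.i.d. symmetric $d\times d$ matrices with $\|D_t\|\le B$ and $\|\mathbb ED_t^2\|\le V$. The matrix Bernstein inequality (Tropp, 2012) gives, with probability at least $1-\delta/2$,

$$\Big\|\sum_{t\le n}D_t\Big\|\le n\|\mathbb ED_1\|+C\big(\sqrt{nV\ell}+B\ell\big).\tag{4}$$

For a random vector $x$ we write $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$.

## Appendix B: Proof of Theorem 1 (Identification by clipping)

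Let $\eta=2\sqrt\kappa$, so that $a\le\eta/2$. Put $S=\sum_iS_i$, $\Pi=\sum_i\Pi_i$, $H=a\widetilde A+S$ and $h(x)=x-f(x)$. The error of one step is

$$D=f(H)-a\widetilde A=S-h(H),\qquad\|D\|\le3\sqrt\kappa .$$

**A vector that the task almost annihilates.** For a fixed unit vector $e$, let $e''=\Pi e$ and $e'=e-e''$. By (3), $\|e''\|_{L^2}\le\sqrt{2\kappa}$.

With $\Pi_{-i}=\Pi-\Pi_i$ we have $S_i(I-\Pi)=-S_i\Pi_{-i}$. We apply the standard decoupling identity, averaging over a uniformly random subset $\mathcal I\subseteq[b]$:

$$Se'=-\sum_{i\ne j}S_i\Pi_je=-4\,\mathbb E_{\mathcal I}\Big(\sum_{i\in \mathcal I}S_i\Big)\Big(\sum_{j\notin \mathcal I}\Pi_j\Big)e .$$

For fixed $\mathcal I$ the two factors are independent, so (3) applies twice. Also $S_i$ is independent of $\Pi_{-i}$. These facts give

$$\|Se'\|_{L^2}\le8\kappa,\qquad|\mathbb E\,e'^\top Se'|=\Big|\sum_i\mathbb E\,(\Pi_{-i}e)^\top(\mathbb ES_i)(\Pi_{-i}e)\Big|\le2\kappa^2.\tag{5}$$

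**The clipped part.** Let $E$ be the spectral projection of $H$ onto $\{|x|>\eta\}$. First suppose that $\widetilde Ae=se$, where $s\in\{0,\pm1\}$. Then

$$(H-as)e'=Se'-a(\widetilde A-s)e'',$$

which has $L^2$ norm at most $11\kappa$. Since $|x|\le2|x-as|$ whenever $|x|>\eta$, we get $\|EHe'\|_{L^2}\le22\kappa$.

A general $e$ is a sum of three fixed orthogonal eigenvectors of $\widetilde A$, and $e'$ is linear in $e$. So $\|EHe'\|_{L^2}\le C\kappa$ always. Using $|h(x)|\le|x|\mathbf 1\{|x|>\eta\}$,

$$\|h(H)e'\|_{L^2}\le C\kappa,\qquad\mathbb E|e'^\top h(H)e'|\le\frac{\|EHe'\|_{L^2}^2}{\eta}\le C\kappa^{3/2}.\tag{6}$$

**Combining.** By (5) and (6), $\|De'\|_{L^2}\le C\kappa$. Therefore

$$|\mathbb E\,e^\top De|\le|\mathbb E\,e'^\top De'|+2\|e''\|_{L^2}\|De'\|_{L^2}+3\sqrt\kappa\,\|e''\|_{L^2}^2\le C\kappa^{3/2}.$$

Similarly $\|De\|_{L^2}\le\|De'\|_{L^2}+3\sqrt\kappa\|e''\|_{L^2}\le C\kappa$. Thus $\|\mathbb ED\|\le C\kappa^{3/2}$ and $\|\mathbb ED^2\|\le C\kappa^2$.

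Since $\ell\le N/r=n\kappa$, (4) gives, with probability at least $1-\delta/2$,

$$\Big\|\Delta W-\Big(\sum_{i\le N}\alpha_i\Big)A\Big\|\le Cn\kappa^{3/2}=CN\alpha_* .$$

We may assume $\bar\alpha\ge8\alpha_*$, as the claim is otherwise empty. Chernoff's bound then gives

$$\Pr\Big(\sum_i\alpha_i\le N\bar\alpha/2\Big)\le e^{-N\bar\alpha\sqrt{br}/8}\le e^{-Nb/r}\le\delta/2.$$

Now apply (2).

**Added noise.** Let $\Xi$ be the dilation of the batch's total noise. It is independent of $e'$, so $\mathbb E\,e'^\top\Xi e'=0$ and $\|\Xi e'\|_{L^2}\le\kappa\|e'\|_{L^2}\le3\kappa$. Hence (5) holds for $S+\Xi$ with $11$ in place of $8$, and only constants change in the rest of the proof. ∎

## Appendix C: Proof of Theorem 2(a) (Exact cancellation)

We take $v=u$ and construct symmetric matrices. Let $J=4r$, and let $R$ be the least multiple of $J$ with $R\ge Nb/\delta$. The task is uniform on $R$ examples $s\in[R]$, divided into $J$ equal classes. Write $k(s)$ for the class of $s$.

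With probability at least $1-\delta$, no batch contains the same example twice. We prove the identity for every set $\mathcal S$ of $b$ distinct examples.

**Construction.** Put $h=\frac12-\frac{\sqrt\kappa}4$ and $t_i=\frac12-ih$, so that $t_0=\frac12$ and $t_1=\frac{\sqrt\kappa}4$. Set

$$\omega=\frac{\alpha}{(b-1)(1/t_1-2)}\le\frac{\alpha\sqrt\kappa}{b}\le\frac1{200r^2}.$$

Besides $u$, the space has orthonormal coordinates $e_j\perp u$. Each coordinate has an *owner* in $[R]$, a weight $\omega_j$, and a value $D_{s'}(j)$ for every example $s'$. Example $s$ owns the following $J+3$ coordinates.

| Coordinate | Weight | Value $D_{s'}(j)$ |
|---|---|---|
| (i), one for each $k\in[J]$ | $\omega$ | $\frac12\mathbf 1\{s'=s\}-h\mathbf 1\{k(s')=k\}$ |
| (ii) | $J\omega$ | $-\frac12\mathbf 1\{s'=s\}$ |
| (iii) | $b\omega$ | $\frac12\mathbf 1\{s'=s\}-h\mathbf 1\{k(s')=k(s),\ s'<s\}$ |
| (iv) | $b\omega$ | $-\frac12\mathbf 1\{s'=s\}+h\mathbf 1\{k(s')=k(s),\ s'\le s\}$ |

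The owner's values are all nonzero. In (i) they are $\frac12$, except for the value $t_1$ at $k=k(s)$. In (ii), (iii) and (iv) they are $-\frac12$, $\frac12$ and $-t_1$. Define

$$T_s=\sum_{j:\,D_s(j)\ne0}D_s(j)\,x_{sj}x_{sj}^\top,\qquad x_{sj}=\begin{cases}e_j+\dfrac{\sqrt{\omega_j}}{D_s(j)}\,u&\text{if }s\text{ owns }j,\\[2mm] e_j&\text{otherwise.}\end{cases}$$

**The task is scattered.** The matrix with columns $x_{sj}$ has the form $X_s=E_s+uc_s^\top$, where $E_s$ has columns $e_j$. Moreover

$$\|c_s\|^2\le\omega\big(8J+4b+(b+1)/t_1^2\big)\le68r\omega\le\frac1{2r}.$$

Thus $I\preceq X_s^\top X_s\preceq2I$. Since $|D_s(j)|\le\frac12$, it follows that $\|T_s\|\le1$. It also follows that

$$P_s=Q_s\preceq X_sX_s^\top\preceq2E_sE_s^\top+uu^\top/r.$$

Each coordinate has a nonzero value for at most a fraction $1/J+1/R\le1/(2r)$ of the examples. This proves Assumption 2.

**The batch gradient.** For the batch $\mathcal S$, the matrix $G$ is diagonal on $u^\perp$, with entries $G_{jj}=\sum_{s\in\mathcal S}D_s(j)$. The entry between $u$ and $e_j$ is $\sqrt{\omega_j}$ if the owner of $j$ lies in $\mathcal S$, and zero otherwise. Each example contributes to $u^\top Gu$ the amount

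$$\alpha+\omega\Big(2(J-1)+\frac1{t_1}-2J+2b-\frac b{t_1}\Big)=\alpha-\omega(b-1)\Big(\frac1{t_1}-2\Big)=0 .$$

Let $\nu$ be the measure that puts mass $\omega_j$ at $G_{jj}$ for each coordinate owned by a member of $\mathcal S$. The Schur complement formula gives, for non-real $z$,

$$u^\top(G-z)^{-1}u=\Big(-z-\int\frac{d\nu(x)}{x-z}\Big)^{-1}.\tag{7}$$

**The measure $\nu$ is symmetric.** Let $n_k$ count the members of $\mathcal S$ in class $k$. Let $i(s)$ count the members of $\mathcal S$ in the class of $s$ that precede $s$. The four kinds of coordinates owned by $s\in\mathcal S$ have diagonal entries $t_{n_k}$, $-t_0$, $t_{i(s)}$ and $-t_{i(s)+1}$. For every odd function $\psi$,

$$\int\psi\,d\nu=b\omega\sum_{k\in[J]}\big(\psi(t_{n_k})-\psi(t_0)\big)+b\omega\sum_{s\in\mathcal S}\big(\psi(t_{i(s)})-\psi(t_{i(s)+1})\big)=0,$$

because the second sum telescopes within each class.

So $\nu$ is symmetric and (7) is odd in $z$. The spectral measure of $G$ at $u$ is therefore symmetric, and $u^\top f(G)u=0$ for every odd $f$.

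**Overlap.** Let $M\ne0$ satisfy $u^\top Mv=0$. Write $|u_1^\top u|=\cos\phi$ and $|v_1^\top v|=\cos\phi'$, with both angles in $[0,\pi/2]$. Then

$$0=|u^\top Mv|\ge\|M\|(\cos\phi\cos\phi'-\sin\phi\sin\phi').$$

Since also $\cos\phi\cos\phi'+\sin\phi\sin\phi'\le1$, we obtain $\operatorname{ov}(M)\le\frac12$. ∎

## Appendix D: Proof of Theorem 2(b) (One mode per example)

Put $y=\kappa^{3/2}$ and $a=b\alpha$, so that $a/y=\alpha/\alpha_*$. We may assume $a\le y$.

A flattening rule satisfies $f(\sigma)\le f(s)\max(1,\sigma/s)$ for all $s>0$. Hence, for any unit $x$,

$$\|f(G)x\|\le f(s)\sqrt{1+\|Gx\|^2/s^2}.\tag{8}$$

**Construction.** Let $J=\lceil\kappa^{-2}\rceil\le r$, $t=\sqrt\kappa/2$ and $p=1/(8r)$. Take orthonormal vectors $u=v,\ w,\ e_0,\dots,e_J,\ e'_1,\dots,e'_r$. The task gradient takes each value below with probability $p$, and is zero otherwise:

- a *plain mode*, $e_0e_0^\top$;
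- for each $k\in[J]$, the *decoy pair* $\frac12(e_k+\kappa w)(e_k+\kappa w)^\top$ and $-\frac12(1-t)e_ke_k^\top$;
- for each $k\in[r]$, the *masking pair* $\frac12(e'_k+r^{-1/2}u)e_k'^\top$ and $-\frac12e'_ke_k'^\top$.

The probabilities sum to at most $5/8$, and all norms are at most one. Using $(x+x')(x+x')^\top\preceq2xx^\top+2x'x'^\top$ and $J\kappa^2\le2$, we get $\mathbb EP_i,\mathbb EQ_i\preceq4pI$. So the task is scattered. The matrix $G$ has three diagonal blocks, one for each item in the list. Let $M=\mathbb Ef(G)$.

**Counting collisions.** Call a pair *matched* if the batch contains each of its two members exactly once. This has probability

$$\pi=b(b-1)p^2(1-2p)^{b-2}\asymp\kappa^2.$$

Two given pairs cannot both be matched if $b<4$. Otherwise they are both matched with probability

$$b(b-1)(b-2)(b-3)p^4(1-4p)^{b-4}\le\pi^2\frac{(1-2/b)^2}{(1-2p)^4}\le\pi^2.$$

Let $Z$ and $Z'$ count the matched decoy and masking pairs. Each has variance at most its mean. The second moment method and Chebyshev's inequality give

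$$\Pr(Z\ge1)\ge c,\qquad\Pr(Z'<r\pi/2)\le Cr/b^2.\tag{9}$$

**Lower bound on $\|M\|$.** The plain mode gives

$$\|M\|\ge e_0^\top Me_0\ge c\kappa f(1).\tag{10}$$

Let $\mathcal B$ be the event that some decoy pair supplies at least three examples. Then $\Pr(\mathcal B)\le J(2bp)^3\le C\kappa$. By (3), $\mathbb E\|Gw\|^2\le2\kappa$. So (8) with $s=1$ shows that $\mathcal B$ contributes at most $C\kappa f(1)$ to $w^\top Mw$.

Now work outside $\mathcal B$, in the symmetric decoy block. Set $\lambda_k=1/t$ if pair $k$ is matched, $\lambda_k=1$ if only its first member occurs, and $\lambda_k=0$ otherwise. For $w'=w-\kappa\sum_k\lambda_ke_k$, direct substitution gives

$$Gw'=-sw,\qquad s=\tfrac12\kappa^2Z(1/t-1)\ge Zy/2 .$$

The distance $\gamma=\|w'-w\|$ satisfies

$$\mathbb E[\gamma^2\mathbf 1_{\mathcal B^c}]\le\kappa^2(Jbp+J\pi/t^2)\le C\kappa.$$

Let $E$ be the block's spectral projection onto $(-s/2,\infty)$. If $s>0$, the identity $(G+s)w'=s(w'-w)$ gives $\|Ew'\|\le2\gamma$. If $s=0$, then $Ew'=0$. In both cases $\|Ew\|\le3\gamma$.

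On eigenvalues $x\le-s/2$ we have $f(x)\le-\mathbf 1\{Z\ge1\}f(y/4)$. On the others, $f(x)\le f(1)(1+x^2)$. Since $f(y/4)\le f(1)$,

$$w^\top f(G)w\le-\mathbf 1\{Z\ge1\}f(y/4)+f(1)\big(18\gamma^2+\|Gw\|^2\big).$$

Take expectations and add the contribution of $\mathcal B$. Using (9), $\Pr(\mathcal B)\le C\kappa$ and $f(y/4)\ge f(y)/4$, we get

$$w^\top Mw\le-cf(y)+C\kappa f(1).$$

Together with (10), this gives $\|M\|\ge cf(y)$.

**Upper bound on $\|Mv\|$.** We have $Gv=au$, so (8) always gives $\|f(G)v\|\le\sqrt2f(a)\le\sqrt2f(y)$.

Suppose that $Z'\ge r\pi/2$. Let $x$ be the normalised sum of the $e'_k$ over matched masking pairs. Then $Gx=s'u$, with $s'=\frac12\sqrt{Z'/r}\ge c\kappa\ge cy$. The vector $v-(a/s')x$ lies in $\ker G\subseteq\ker f(G)$. By (8) and the flattening property,

$$\|f(G)v\|=\frac a{s'}\|f(G)x\|\le\sqrt2\,a\,\frac{f(s')}{s'}\le C\,\frac ay\,f(y).$$

With (9), we obtain $\|Mv\|\le C(a/y+r/b^2)f(y)$.

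**Combining.** Every nonzero matrix $W$ satisfies $\operatorname{ov}(W)\le\|Wv\|/\|W\|$. Since $\Delta W/n\to M$ almost surely, the claim follows. ∎

## Appendix E: Proof of Theorem 3 (Identification at any strength)

Let $\rho=(b+mb(b-1))/r$. For one batch, let $P$ and $Q$ project onto $\sum_i\operatorname{col}T_i$ and $\sum_i\operatorname{row}T_i$.

**The batch is scattered.** Concatenate orthonormal bases of the column spaces into a matrix $X$. Then

$$\mathbb E\|X^\top X-I\|_F^2=\sum_{i\ne j}\mathbb E\operatorname{tr}(P_iP_j)\le mb(b-1)/r.$$

Outside an event of probability at most $4mb(b-1)/r$, we therefore have $X^\top X\succeq I/2$. This implies $P\preceq2XX^\top=2\sum_iP_i$. Hence $\mathbb EP\preceq4\rho I$, and likewise $\mathbb EQ\preceq4\rho I$.

**A scale-free estimate.** Put $D=f(G)-A$ and $\theta=\|Pu\|+\|Qv\|$. We claim that, for all unit $w,z$,

$$|w^\top Dz|\le C(\theta+\|Pw\|)(\theta+\|Qz\|).\tag{11}$$

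Since $\|D\|\le2$, we may assume $\theta\le\frac12$. Let $u'=(I-P)u$ and $v'=(I-Q)v$. Then $Gv'=a\|v'\|^2u$ and $G^\top u'=a\|u'\|^2v$. It follows that

$$\|(\widetilde G-a)(u',v')\|\le\sqrt2\,a\theta.$$

Let $E$ be the spectral projection of $\widetilde G$ onto $(-\infty,0]$. Because $a>0$, we get $\|E(u',v')\|\le\sqrt2\theta$, and hence $\|E(u,v)\|\le3\theta$.

Now $0\le1-f(x)\le2\cdot\mathbf 1\{x\le0\}$, and $(I-f(\widetilde G))(u,v)=-(Dv,D^\top u)$. Therefore

$$\|Dv\|,\ \|D^\top u\|\le6\theta,\qquad|u^\top Dv|\le9\theta^2 .$$

The column space of $D$ lies in $\operatorname{range}P\oplus\mathbb Ru'$. The projection of $w$ onto this space is $Pw+\lambda u'=\lambda u+w_1$, where $|\lambda|\le2$ and $\|w_1\|\le\|Pw\|+2\theta$. Decompose $z$ in the same way on the right. Expanding $w^\top Dz$ into four terms proves (11).

**Combining.** By Cauchy–Schwarz, (11) gives $\|\mathbb ED\|\le C\rho$. Taking the supremum over $w$ in (11) gives $\|Dz\|\le C(\theta+\|Qz\|)$, and the analogous bound holds for $D^\top$. So $\|\mathbb E\widetilde D^2\|\le C\rho$.

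Since $\ell\le N/r\le n\rho$, (4) yields $\|\Delta W-nA\|\le Cn\rho$. Now apply (2). ∎

## Appendix F: Proof of Theorem 4 (Sharp threshold)

The hypotheses imply $b\to\infty$.

**(a) The estimator.** Call a batch *full* if $\operatorname{rank}G=bm+1$. For a full batch, a dimension count gives $\operatorname{col}G=\mathbb Ru+\sum_i\operatorname{col}T_i$, so $u\in\operatorname{col}G$. Likewise $v\in\operatorname{row}G$. The estimator intersects the column spaces of all full batches, and separately their row spaces.

**(a) Progress in one batch.** For any fixed subspace $W$ with projection $P_W$,

$$\Pr(\operatorname{col}T_i\cap W\ne0)\le\mathbb E\operatorname{tr}(P_iP_W)\le\dim W/r.$$

The same holds for row spaces. Let $L=\lceil r/b\rceil$, and fix subspaces $U\ni u$ and $V\ni v$ of dimension at most $L+1$. Call a batch a *success* if both $U+\sum_i\operatorname{col}T_i$ and $V+\sum_i\operatorname{row}T_i$ are direct sums. Revealing the examples one at a time shows that success has probability at least

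$$\prod_{j=0}^{b-1}\Big(1-\frac{2(L+1+jm)}r\Big)\ge e^{-(1+o(1))\Lambda}.$$

A successful batch is full, since $a>0$. It also satisfies $\operatorname{col}G\cap U=\mathbb Ru$ and $\operatorname{row}G\cap V=\mathbb Rv$.

**(a) Combining.** For the analysis, before each batch choose $U$ and $V$ inside the current intersections, as large as the cap $L+1$ allows. After the first success, both intersections have dimension at most $bm+1$. Each later success reduces each of them either by at least $L$ dimensions or to a line. So $1+\lceil bm/L\rceil\le\Lambda+2$ successes suffice.

The number of successes stochastically dominates a binomial variable with mean at least $e^{(\varepsilon-o(1))\Lambda}$. It therefore exceeds $\Lambda+2$ with probability $1-o(1)$.

**(b) Construction.** Let $K=\lfloor\sqrt\Lambda\rfloor$. Work in $\mathbb R^{mr}\oplus\mathbb R^K$, with basis $e_{jk}$ ($j\in[m]$, $k\in[r]$) for the first summand. Set $T_i=\frac12X_iY_i^\top$, where $X_i$ and $Y_i$ are independent copies of the matrix with columns

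$$e_{j,k_j}+(mr)^{-1/2}\zeta_j,\qquad j\in[m].$$

The labels $k_j$ are uniform on $[r]$, the $\zeta_j$ are uniform on the unit ball of $\mathbb R^K$, and all are independent.

We have $I\preceq X_i^\top X_i\preceq2I$. So $T_i$ has rank $m$ and norm at most one, and $\mathbb EP_i\preceq\mathbb EX_iX_i^\top\preceq I/r$. The same holds for $Q_i$. The candidate personas are $u=v=h_1,\dots,h_K$, an orthonormal basis of $\mathbb R^K$.

**(b) Repeats are nearly certain.** Concatenate the factors of one batch into $X$ and $Y$. A column of $X$ is a *repeat* if an earlier column uses the same $e_{jk}$. Given the earlier columns, this has probability at most $b/r$. For fixed $j$, a column is new with probability $1-i/r$ when $i$ labels are already used. Summing over the positions of the repeats,

$$\Pr(\text{exactly }q\text{ repeats})\le\binom{bm}q\Big(\frac br\Big)^q\exp\Big(-\frac{mb(b-1)/2-qb}r\Big)\le(e\Lambda)^qe^{-(1-1/b)\Lambda/2}.$$

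The matrices $X$ and $Y$ are independent, and $K\log\Lambda=o(\Lambda)$. So the probability that both have fewer than $K$ repeats is at most $e^{-(1-o(1))\Lambda}$.

**(b) Repeats absorb the persona.** Condition on all labels, and suppose that $X$ has at least $K$ repeats. The case of $Y$ is symmetric. Subtract from each repeated column the first column with the same $e_{jk}$. Given those first columns, the differences are independent and have densities on $\mathbb R^K$, so almost surely they span it. Thus $u=X\beta$ for $\beta=X^+u$, and

$$G=\tfrac12XY^\top+b\alpha\,uv^\top=\tfrac12X\big(Y+2b\alpha\,v\beta^\top\big)^\top .$$

Given $X$ and the labels, the persona merely translates the $\mathbb R^K$ rows of $Y$, which have a joint density. Translation is continuous in $L^1$, so the conditional total variation distance from the persona-free law tends to zero as $\alpha\to0$.

By dominated convergence, the unconditional distance for one batch has upper limit at most $e^{-(1-o(1))\Lambda}$ as $\alpha\to0$. Since $n\le e^{(1-\varepsilon)\Lambda}$, we can choose $\alpha>0$ so that, for each of the $K$ personas, the law of all $n$ batches is within $o(1)$ of the persona-free law.

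**(b) Combining.** Unit vectors $\hat u,\hat v$ satisfy $\sum_j|\hat u^\top h_j||\hat v^\top h_j|\le1$. So for any estimator, some $h_j$ has expected overlap at most $1/K$ under the persona-free law. When that $h_j$ is the persona, the expected overlap is at most $1/K+o(1)=o(1)$. ∎
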